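# The feedback cost of secret-key agreement on wiretap channels with transmitter side information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the receiver must say in public to reach the secret-key capacity of a wiretap channel whose state is known non-causally to the sender. The two channel outputs are assumed conditionally independent given the input and the state. The sender's discussion is free, inputs may be adaptive, and any number of rounds is allowed.

For finite alphabets we give a single-letter upper bound at every feedback rate. Under a non-degeneracy condition it determines the minimum feedback rate exactly: the receiver needs the Slepian–Wolf rate of a minimal sufficient statistic of its output.

For the Gaussian dirty paper channel no finite rate suffices. If the receiver speaks only once, at the end, the rate needed to come within $\varepsilon$ of capacity is $\frac12\log\frac{\mu}{2\varepsilon}+o(1)$, with $\mu$ explicit. Interaction strictly lowers this rate, by an amount that is unbounded as the eavesdropper weakens. As $\varepsilon\to0$, we determine the interactive rate to within $1+\frac12\log(1+\mathrm{SNR}_e)$ nats, where $\mathrm{SNR}_e$ is the largest signal-to-noise ratio the sender can induce at the eavesdropper.

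## 1. Introduction

Public discussion can produce a secret key even when the eavesdropper has the better channel [2, 3]. For channels with a state known to the sender, Khisti [1] proved two upper bounds of the form $I(X,S;Y|Z)$. Without discussion, the bound may be minimized over all couplings of the outputs $Y$ and $Z$. With discussion it may not, because feedback makes the joint law matter. When the outputs are conditionally independent, the second bound is the capacity. It is attained by letting the receiver describe its entire observation, which in the Gaussian case takes infinite rate.

In this paper we ask how much of that feedback is necessary. Our converse recouples the two outputs after conditioning on the whole conversation. Any randomness that the receiver has not described can then be used to lower the bound. For non-degenerate finite channels this shows that the scheme of [1], after merging equivalent outputs, uses the least possible communication among all interactive protocols. For Gaussian channels it shows that the gap to capacity at feedback rate $R$ has exact order $e^{-2R}$. We find the constant when the receiver speaks once, and give an interactive scheme with a strictly smaller constant.

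Among related works, one-way rate-limited discussion for sources is treated in [4, 8]. The communication needed for a key of maximum rate was raised in [5] and studied in [6, 7], for sources and an eavesdropper who hears only the discussion. The rate-limited feedback bound of [9] uses the true joint law, and here it does not fall below the capacity with unlimited discussion.

The closest results concern Cover's problem [10] on the link rate needed in a relay channel, where the relay speaks once [11–14]. We take the use of partial couplings from Bai, Wu and Özgür [12], and the sequential coupling from Marton [16]. The comparison with a channel that supports no key follows [15]. Publicly announced random rotations appear, for a different purpose, in [17].

## 2. Problem Setup

### 2.1 Channel Model

The states $S_i$ are i.i.d. with law $p_S$, and the sender knows $S^n$ in advance. Write $T=(X,S)$, where $X$ is the input. The receiver observes $Y$ and the eavesdropper observes $Z$ through a memoryless channel. Throughout we assume
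$$p(y,z|t)=W_r(y|t)\,W_e(z|t). \tag{1}$$
Logarithms are natural.

### 2.2 Rate-Limited Feedback

Let $A$ consist of $S^n$ and the sender's private randomness. The receiver has independent private randomness. Finitely many public messages are exchanged before, between and after the $n$ channel uses.

- The inputs, the sender's messages and its key $K$ are functions of $A$ and the earlier messages. The sender's messages are unrestricted and may be real-valued.
- The receiver's messages and its key $L$ are functions of its randomness, its outputs so far and the earlier messages. Its messages, together denoted $\Phi$, take finitely many values.

Let $F$ be the full transcript. The keys lie in a set of size $e^{O(n)}$. A key rate $R_K$ is achievable with feedback rate $R$ if
$$\Pr(K\ne L)\to0,\quad H(K)\ge nR_K-o(n),\quad I(K;Z^n,F)=o(n),\quad H(\Phi)\le nR+o(n).$$
The supremum of such $R_K$ is $C(R)$. We write $C_1(R)$ when the receiver sends a single message, after all channel uses and all of the sender's messages. By [1],
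$$C(\infty)=\max_{p(x|s)}I(T;Y|Z). \tag{2}$$

## 3. Main Results

### 3.1 Finite Alphabets

**Theorem 1.** *For a finite-alphabet channel satisfying (1) and every $R\ge0$, there are a law $p(x|s)$ and a random variable $U$, jointly distributed with $(T,Y)$ and satisfying $I(U;Y|T)\le R$, such that*
$$C(R)\le I(T;Y|Z')+I(U;Z'|T,Y) \tag{3}$$
*for every $Z'$ whose conditional law given $(T,U)$ is $W_e(\cdot|T)$.*

At $R=0$, every coupling of $W_r$ and $W_e$ is allowed at no cost, so (3) implies the bound of [1] without discussion. The independent coupling gives the bound (2). In between, the second term is the price of recoupling.

For a law $p(x|s)$, let $\bar Y$ be obtained from $Y$ by merging outputs that induce the same posterior on $T$. Call $p$ *non-degenerate* if the following holds. Whenever $p(t)>0$ and $y_1,y_2$ are possible under $t$ and have different posteriors, there are $z_1,z_2$ possible under $t$ with
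$$p(y_1,z_1)\,p(y_2,z_2)\ne p(y_1,z_2)\,p(y_2,z_1). \tag{4}$$

**Theorem 2.** *Consider a finite-alphabet channel satisfying (1) for which every maximizer in (2) is non-degenerate. Then $C(R)=C(\infty)$ if and only if*
$$R\ge H(\bar Y|X,S)$$
*for some maximizer in (2).*

This rate is achieved with no messages from the sender. It is therefore also the minimum total discussion rate.

Every $p$ is non-degenerate if $W_e$ is positive and each function $W_r(y|\cdot)$ lies in the span of the functions $W_e(z|\cdot)$. Indeed, if (4) fails for all $z_1,z_2$, then
$$W_r(y_1|\cdot)/p(y_1)-W_r(y_2|\cdot)/p(y_2)$$
is orthogonal in $L^2(p)$ to that span. It is then orthogonal to itself, so the posteriors agree. This covers every positive $W_e$ with linearly independent rows, and every positive $W_e=W_r$.

For example, let both terminals see $X\oplus S$ through independent binary symmetric channels with crossover probabilities $a,b\in(0,\frac12)$, where $a$ is the receiver's. The minimum feedback rate is the binary entropy of $a$, however close $b$ is to $\frac12$. At $b=\frac12$ it is zero, so some condition like (4) is needed.

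### 3.2 Gaussian Case

Let
$$Y=X+S+N_r,\qquad Z=X+S+N_e,$$
where $S\sim\mathcal N(0,Q)$, $N_r\sim\mathcal N(0,1)$ and $N_e\sim\mathcal N(0,1+\Delta)$ are independent. The inputs satisfy $\sum_iE X_i^2\le nP$. We assume $\Delta>-1$ and $P+Q>0$, and now write $T=X+S$. Define
$$\Gamma=(\sqrt P+\sqrt Q)^2,\quad \eta=\frac1{1+\Delta},\quad \mu=\frac{\Gamma}{1+\Gamma+\eta\Gamma},\quad q=\eta\mu,\quad \gamma=q(1+\eta\Gamma).$$
Then $\mu,q\in(0,1)$ and $C(\infty)=-\frac12\log(1-\mu)$ [1]. Amplifying the interference and feeding back a Gaussian quantization of $Y$ achieves [8]
$$C_G(R)=\frac12\log\frac{1-\mu e^{-2R}}{1-\mu}.$$

**Theorem 3.** *For this channel and every $0<R<\infty$,*
$$C_G(R)<C(R)\le C_G\!\left(R+\tfrac12\log\tfrac1q\right)<C(\infty).$$

For $\Delta=0$, the shift $\frac12\log\frac1q$ tends to half a bit as $\Gamma\to\infty$.

**Theorem 4.** *For this channel let $\Lambda(R)=\frac2\mu e^{2R}\,(C(\infty)-C(R))$, and define $\Lambda_1(R)$ by replacing $C(R)$ with $C_1(R)$. Then*
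$$\lim_{R\to\infty}\Lambda_1(R)=1,$$
*whereas*
$$q\le\liminf_{R\to\infty}\Lambda(R)\le\limsup_{R\to\infty}\Lambda(R)\le c:=e^2\Big(\frac\gamma{1+\gamma}\Big)^{1+2\gamma}<1 .$$

Thus a single message needs rate $\frac12\log\frac\mu{2\varepsilon}+o(1)$ to come within $\varepsilon$ of capacity. As $\varepsilon\to0$, interaction saves between $\frac12\log\frac1c$ and $\frac12\log\frac1q$ nats. Since $c\le e^2\gamma$, these amounts differ by at most $1+\frac12\log(1+\eta\Gamma)$. For fixed $P,Q$ and large $\Delta$, the saving is $\frac12\log\Delta+O(1)$. We do not determine the exact interactive constant.

The interactive scheme works as follows. After a first quantization $V$ of $Y$ has been fed back, a certain linear combination of $T$ and $V$ is independent of $V$ given $Z$. The sender can announce a subspace containing this vector without harming the key built so far. Its remaining uncertainty is then confined to that subspace, and the receiver refines its description only there.

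The single-message converse also applies to Cover's Gaussian relay channel. There the input $T$ has power $\Gamma$, the destination sees $Z$, and a relay sees $Y$ and has a link of rate $R_0$ to the destination.

**Corollary 1.** *The capacity of this relay channel satisfies*
$$\lim_{R_0\to\infty}e^{2R_0}\big(C_{\rm rel}(\infty)-C_{\rm rel}(R_0)\big)=\frac{\Gamma}{2(1+\eta\Gamma)} .$$

This is the constant of compress-forward. The converse in [13, Proposition 2] gives $q$ times this constant.

## 4. Recoupling the Outputs

Fix a protocol, for a finite or Gaussian channel. Here $T,Y,Z$ denote sequences of length $n$. Fano's inequality and the secrecy condition give
$$nR_K\le I(A;L|Z,F)+o(n),\qquad H(\Phi,L|A)\le nR+o(n). \tag{5}$$
Put $J=(F,L)$, and let $\nu$ be the conditional law of $Y$ given $(A,J)$. Note that $T$ is a function of $(A,J)$.

**Lemma 1.** *Given $(A,J)$, the law of $Z$ is $W_e^n(\cdot|T)$, and*
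$$E\,D\big(\nu\,\|\,W_r^n(\cdot|T)\big)\le H(\Phi,L|A). \tag{6}$$
*Let $r(y|z)$ be a positive channel. Let $Z'$ be jointly distributed with $(A,J,Y)$ so that $(A,J,Z')$ has the law of $(A,J,Z)$. Then*
$$I(A;L|Z,F)\le E\log\frac{W_r^n(Y|T)}{r^n(Y|Z')}+I(Y;Z'|A,J). \tag{7}$$

*Proof.* The values $A=a$ and $\Phi=\phi$ determine the transcript $f$ and the sequence $t$. For $j=(f,l)$, let $g_j(y)\in[0,1]$ be the probability that the receiver produces $\phi$ and $l$ when fed the outputs $y$ and the sender's messages in $f$.

Once $a$ and the receiver's randomness are fixed, each $y$ is consistent with exactly one pair $(\phi,l)$. Hence, given $A=a$, the density of $(\Phi,L,Y,Z)$ is
$$g_j(y)\,W_r^n(y|t)\,W_e^n(z|t).$$
This gives the law of $Z$. With $\bar g_j(t)=\int g_j(y)W_r^n(y|t)\,dy$, it also gives
$$\nu=g_jW_r^n(\cdot|t)/\bar g_j(t),\qquad \Pr(\phi,l|a)=\bar g_j(t).$$
Inequality (6) follows from $g_j\le1$.

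Now run the same protocol on the channel $W_e(z|t)\,r(y|z)$. Given $a$, the density of $(\Phi,L,Z)$ becomes $\tilde g_j(z)W_e^n(z|t)$, where $\tilde g_j(z)=\int g_j(y)r^n(y|z)\,dy$. Under this law, $L$ and $A$ are independent given $(Z,F)$.

A conditional mutual information is at most the divergence from any law under which it vanishes. Therefore
$$I(A;L|Z,F)\le E\log\frac{\bar g_J(T)}{\tilde g_J(Z')}\le-E\log\int\frac{r^n(y|Z')}{W_r^n(y|T)}\,\nu(dy).$$
Finally apply the Gibbs inequality $-\log\int e^{-w}d\nu\le\int w\,d\pi+D(\pi\|\nu)$, with $\pi$ the law of $Y$ given $(A,J,Z')$. ∎

## 5. Finite Alphabets

### 5.1 Proof of Theorem 1

Let $\mathcal K$ be the compact set of pairs $(t,u)$, where $u$ is a distribution on the support of $W_r(\cdot|t)$. For a positive channel $r$, define
$$b_r(t,u)=\min_\pi\Big\{D\big(\pi\,\|\,u\times W_e(\cdot|t)\big)+\sum_{y,z}\pi(y,z)\log\frac{W_r(y|t)}{r(y|z)}\Big\},$$
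where $\pi$ ranges over the couplings of $u$ and $W_e(\cdot|t)$. The objective is continuous and strictly convex in $\pi$, and the set of couplings varies continuously with $u$. So $b_r$ and the minimizer $\pi_{t,u}$ are continuous on $\mathcal K$.

Let $U_i$ be the conditional law of $Y_i$ given $(A,J,Y^{i-1})$. Draw $Z_i'$ from $\pi_{T_i,U_i}(\cdot|Y_i)$ with fresh randomness. Given $(A,J,Y^{i-1},Z'^{\,i-1})$, the symbol $Y_i$ has law $U_i$, so $Z_i'$ has law $W_e(\cdot|T_i)$. Thus Lemma 1 applies to $Z'$. Moreover,
$$I(Y;Z'|A,J)=\sum_iE\,D\big(\pi_{T_i,U_i}\,\|\,U_i\times W_e(\cdot|T_i)\big).$$

Let $\lambda_n$ be the average over $i$ of the laws of $(T_i,U_i)$. By (5)–(7) and the chain rule,
$$R_K\le\int b_r\,d\lambda_n+o(1),\qquad\int D\big(u\|W_r(\cdot|t)\big)\,d\lambda_n\le R+o(1).$$
The law $\lambda_n$ does not depend on $r$. Under it, the state has law $p_S$ and $E[U|T]=W_r(\cdot|T)$.

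Take weak subsequential limits, first as $n\to\infty$ and then as $R_K\to C(R)$. The limit $\lambda$ keeps these properties. Let $(T,U)\sim\lambda$ and draw $Y$ from $U$. Then $I(U;Y|T)\le R$, and $C(R)\le\int b_r\,d\lambda$ for every positive $r$.

Any $Z'$ as in the theorem supplies a feasible coupling for each $(t,u)$. Taking the infimum over $r$ gives
$$C(R)\le H(Y|Z')-H(Y|T)+I(Y;Z'|T,U). \tag{8}$$
Since $I(U;Z'|T)=0$, the last term equals $I(Y;Z'|T)+I(U;Z'|T,Y)$. So (8) is (3). ∎

### 5.2 Proof of Theorem 2

For achievability, use a maximizer $p(x|s)$ memorylessly and apply the scheme of [1–3] to $\bar Y$. The feedback rate is $H(\bar Y|T)$. The key rate is
$$I(\bar Y;T)-I(\bar Y;Z)=I(T;Y|Z).$$

Conversely, suppose $C(R)=C(\infty)$, and take $p,U$ from Section 5.1. For the independent coupling, the right side of (8) is $I(T;Y|Z)\le C(\infty)$. Hence $p$ is a maximizer, and the independent coupling minimizes (8).

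Fix $t,y_1,y_2,z_1,z_2$ as in (4). On the event $T=t$, replace the independent coupling by
$$U(y)W_e(z|t)+\epsilon\,U(y_1)U(y_2)\,(\mathbf 1_{y=y_1}-\mathbf 1_{y=y_2})(\mathbf 1_{z=z_1}-\mathbf 1_{z=z_2}).$$
This is a coupling whenever $|\epsilon|\le\min_iW_e(z_i|t)$. Bounding divergence by the $\chi^2$ distance gives $I(Y;Z'|T,U)=O(\epsilon^2)$.

The four probabilities in (4) are positive, and the derivative of $H(Y|Z')$ at $\epsilon=0$ is
$$-p(t)\,E[U(y_1)U(y_2)\mid T=t]\,\log\frac{p(y_1,z_1)p(y_2,z_2)}{p(y_1,z_2)p(y_2,z_1)} .$$
This derivative must vanish. By (4), $U(y_1)U(y_2)=0$ almost surely on $T=t$.

So $U$ is almost surely supported on outputs with a common posterior, and $\bar Y$ is a function of $U$. Hence
$$R\ge I(U;Y|T)\ge H(\bar Y|T). \qquad ∎$$

## 6. Gaussian Case

### 6.1 A Coding Lemma

Here $T,Y,Z$ denote a block of $k$ channel uses.

**Lemma 2.** *Fix $m$, and generate $V_0,E_1,V_1,\dots,E_m,V_m$ in this order. Each $E_j$ is generated from $(T,V^{j-1},E^{j-1})$. Each $V_j$ is generated from $(Y,\Pi_j)$, where $\Pi_j=(V^{j-1},E^j)$. Suppose $I(V_j;Y|\Pi_j)=O(k)$. Then a key of*
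$$\sum_{j=0}^mI(V_j;T|Z,\Pi_j)-\sum_{j=1}^mI(E_j;V^{j-1}|Z,E^{j-1})-O(\log k)$$
*nats per block is achievable with $\sum_jI(V_j;Y|T,\Pi_j)+O(\log k)$ nats of feedback per block.*

*Proof.* We use the conditional strong functional representation lemma [18]. It writes $V_j$ as a function of $(Y,\Pi_j)$ and an independent seed $\Omega_j$, with
$$H(V_j|\Pi_j,\Omega_j)\le I(V_j;Y|\Pi_j)+O(\log k).$$
Equivalently, $I(\Omega_j;Y|V_j,\Pi_j)=O(\log k)$. Put $\omega=(T,Y,Z)$ and
$$e_j=I(\Omega^j;\omega|V^j,E^j)=I(\Omega^j;\omega,E_{j+1}|V^j,E^j).$$
The chain rule gives
$$e_j\le I(\Omega_j;Y|V_j,\Pi_j)+I(\Omega^{j-1};\omega|\Pi_j)\le O(\log k)+e_{j-1},$$
so every $e_j$ is $O(\log k)$.

Run many independent blocks. The sender publishes the seeds and the $E_j$. In round $j$ the receiver conveys $V_j$ by Slepian–Wolf coding, at rate
$$H(V_j|T,\Pi_j,\Omega_j)=H(V_j|\Pi_j,\Omega_j)-I(V_j,\Omega_j;T|\Pi_j)\le I(V_j;Y|T,\Pi_j)+O(\log k).$$
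Privacy amplification gives a key of rate $H(V^m|Z,E^m,\Omega^m)$ minus the total feedback rate.

We track this equivocation round by round. Publishing $E_j$ lowers it by at most $I(E_j;V^{j-1}|Z,E^{j-1})+e_{j-1}$. Adding $V_j$ raises it by
$$H(V_j|Z,\Pi_j,\Omega^j)\ge I(V_j;Y|Z,\Pi_j)-e_{j-1}.$$
By (1), $I(V_j;Y|Z,\Pi_j)=I(V_j;T|Z,\Pi_j)+I(V_j;Y|T,\Pi_j)$. Summing over $j$ proves the lemma. ∎

### 6.2 Achievability in Theorems 3 and 4

#### Construction

Send $X=\sqrt{P/Q}\,S$, or i.i.d. $\mathcal N(0,P)$ inputs if $Q=0$. Then $T$ is i.i.d. $\mathcal N(0,\Gamma)$. Fix numbers
$$1=v_{-1}>v_0>\dots>v_m>0,\qquad 1=p_0\ge p_1\ge\dots\ge p_m>0,$$
with the $p_j$ rational. We construct subspaces $\mathbb R^k=E_0\supseteq E_1\supseteq\cdots$ of dimensions $p_jk$.

- For $j\ge1$, the sender forms a vector $U_j\in E_{j-1}$. It is a fixed linear combination, specified below, of the projections of $T,V_0,\dots,V_{j-1}$ on $E_{j-1}$. The sender chooses $E_j$ uniformly among the subspaces of $E_{j-1}$ of dimension $p_jk$ that contain $U_j$.
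- The variable $V_j$ is the projection of $Y$ on $E_j$, plus isotropic Gaussian noise in $E_j$ of variance $(1/v_j-1/v_{j-1})^{-1}$.

Given $(T,\Pi_j)$, the projection of $Y$ on $E_j$ is Gaussian with covariance $v_{j-1}I$. Its mean is $v_{j-1}$ times the projection of $T$, plus a function of $\Pi_j$. So $V_j$ observes the projection of $T$ at signal-to-noise ratio $v_{j-1}-v_j$. The feedback rate in Lemma 2 tends to
$$R=\sum_{j=0}^m\frac{p_j}2\log\frac{v_{j-1}}{v_j}. \tag{9}$$

#### Secrecy analysis

We build comparison laws $\mathbb P_j$ for the variables up to round $j$, with two properties.

1. Given $E^j$, the components of $(T,Y,Z,V^j)$ in $E_j$ are centered Gaussian and i.i.d. across an orthonormal basis. They are independent of the components orthogonal to $E_j$.
2. The true law is at most $\kappa\,\mathbb P_j$, where $\kappa$ does not depend on $k$.

Take $\mathbb P_0$ to be the true law. For one coordinate of $E_j$ under $\mathbb P_j$, put
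$$\mu_j'=\operatorname{Var}(T|Z,V^{j-1}),\qquad\mu_j=\operatorname{Var}(T|Z,V^j),\qquad\gamma_j=\mu_j\eta^2\operatorname{Var}Z .$$
In particular, $\mu_0'=\Gamma/(1+\eta\Gamma)$ and $\gamma_0=\mu_0\eta(1+\eta\Gamma)$.

Under $\mathbb P_{j-1}$, in $E_{j-1}$, we have $E[T|Z,V^{j-1}]=\eta\mu_{j-1}Z+\ell(V^{j-1})$ with $\ell$ linear. Define $U_j=T-\ell(V^{j-1})$. Then $U_j$ is independent of $V^{j-1}$ given $(Z,E^{j-1})$. Its variance per coordinate is $\mu_{j-1}(1+\gamma_{j-1})$, and $Z$ observes it at signal-to-noise ratio $\gamma_{j-1}$.

To define $\mathbb P_j$, write each vector in $E_{j-1}$ as a multiple of $U_j$ plus a residual independent of $U_j$, and keep the law of the residuals. Draw $E_j$ uniformly in $E_{j-1}$. Draw $U_j$ as an isotropic Gaussian in $E_j$ with the same value of $E\|U_j\|^2$. Then generate $V_j$ as before. Property 1 holds by construction.

This step differs from the sender's rule only in the law of $\|U_j\|$. The normalized squared radius is a Gamma variable of mean one. Its shape is $a=p_{j-1}k/2$ under the sender's rule and $a'=p_jk/2$ under $\mathbb P_j$. The density ratio at $x$ is
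$$\frac{N(a)}{N(a')}\,(xe^{1-x})^{a-a'},\qquad N(a)=\frac{a^ae^{-a}}{\int_0^\infty t^{a-1}e^{-t}dt}\sim\sqrt{\frac a{2\pi}} .$$
This is bounded uniformly in $x$ and $k$, which gives Property 2.

In each coordinate of $E_j$, the step multiplies the Gaussian density by a function of $U_j$, and divides $\operatorname{Var}U_j$ by $\theta_j=p_j/p_{j-1}$. It therefore preserves the chain $V^{j-1}\to Z\to U_j$ and the law of $(Y,Z)$ given $(T,V^{j-1})$. Consequently
$$\mu_j'=\mu_{j-1}\frac{1+\gamma_{j-1}}{\theta_j+\gamma_{j-1}},\qquad\frac1{\mu_j}=\frac1{\mu_j'}+v_{j-1}-v_j,\qquad\gamma_j=\frac{\gamma_{j-1}}{\theta_j}\,\frac{\mu_j}{\mu_j'}. \tag{10}$$
The middle identity also holds for $j=0$.

The divergence of the true law from each $\mathbb P_j$ is at most $\log\kappa$. Hence, under the true law,
$$I(E_j;V^{j-1}|Z,E^{j-1})\le I(U_j;V^{j-1}|Z,E^{j-1})\le\log\kappa .$$

Under $\mathbb P_j$, the log-density of $V_j$ given $(Z,\Pi_j)$ has variance $p_jk/2$. By Property 2 and the Cauchy–Schwarz inequality, its mean changes by $O(\sqrt k)$ under the true law. So $h(V_j|Z,\Pi_j)$ also changes by $O(\sqrt k)$, while $h(V_j|T,Z,\Pi_j)$ is the same under both laws.

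Letting $k\to\infty$ in Lemma 2 gives, with $R$ as in (9),
$$C(R)\ge C_G\big(\tfrac12\log\tfrac1{v_0}\big)+\sum_{j=1}^m\frac{p_j}2\log\big(1+\mu_j'(v_{j-1}-v_j)\big). \tag{11}$$
The case $m=0$ gives $C_1(R)\ge C_G(R)$.

#### Choice of parameters

For Theorem 3, fix $R$, take $m=1$, and spend a small rate $r$ in round 1. The last term of (11) is
$$r\,v_0\mu_0\frac{1+\gamma_0}{p_1+\gamma_0}+O(r^2).$$
The choice $p_1=1$ gives exactly $C_G(R)$ in (11). So $p_1=\frac12$ gives strictly more when $r$ is small.

For Theorem 4, let $v_0\to0$ with the $p_j$ and the ratios $v_j/v_0$ fixed. Induction in (10) gives
$$\gamma_j\to\frac\gamma{p_j},\qquad\mu_j'\to\frac{\mu(1+\gamma)}{p_j+\gamma}.$$
Put $s_0=\gamma/(1+\gamma)$, and take $(p_j,v_j)$ along a fine partition of the curve
$$p=\gamma\,\frac{1-s}s,\qquad v=v_0\frac{s_0^2}{s^2},\qquad s_0\le s<1 .$$
Let $v_0\to0$ first and then refine the partition. The sum in (11), divided by $\mu v_0/2$, tends to
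$$\int_{s_0}^1\frac{1-s}{1-s_0}\,\frac{2s_0^2}{s^3}\,ds=1-s_0 .$$
The excess rate $R-\frac12\log\frac1{v_0}$ tends to
$$\int_{s_0}^1\gamma\,\frac{1-s}{s^2}\,ds=1+\gamma\log s_0 .$$
The first term of (11) is $C(\infty)-\mu v_0/2+O(v_0^2)$. Hence $\limsup\Lambda\le e^2s_0^{1+2\gamma}=c$. Finally, $c<1$ because $\log(1+1/\gamma)>2/(1+2\gamma)$. ∎

### 6.3 Converse for Interactive Protocols

We return to the notation of Section 4. Minkowski's inequality gives $E\|T\|^2\le n\Gamma$. We use the following transportation inequality.

**Lemma 3** ([12, Theorem 2.3]). *Let $\xi\in\mathbb R^n$ have finite second moment and finite $h(\xi|B)$. From $(\xi,B)$ and fresh randomness one can generate $G\sim\mathcal N(0,I_n)$, independent of $B$, with*
$$E\langle\xi,G\rangle\ge n\,e^{h(\xi|B)/n}/\sqrt{2\pi e}.$$

**Lemma 4.** *Let $G\sim\mathcal N(0,I_n)$ be independent of $(A,J)$, with $E\langle Y,G\rangle\ge n\beta$ and $\beta\ge0$. Then*
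$$\tfrac1nI(A;L|Z,F)\le C(\infty)+\tfrac12\log(1-q\mu\beta^2).$$

*Proof.* Since $E\langle T,G\rangle=0$, we have $E\langle N_r,G\rangle\ge n\beta$, and so $\beta\le1$. Put $\sigma=\eta^{-1/2}$ and $\rho=\mu\beta/\sigma$, so that $\rho^2=q\mu\beta^2<1$. Define
$$Z'=T+\sigma\big(\rho G+\sqrt{1-\rho^2}\,G'\big),$$
where $G'$ is a fresh standard Gaussian vector. Lemma 1 applies to $Z'$, and $I(Y;Z'|A,J)\le-\frac n2\log(1-\rho^2)$.

Each $T_i$ is independent of the noise at time $i$, so $E\langle T,N_r\rangle=0$. With $a=\Gamma/(\Gamma+\sigma^2)$,
$$\tfrac1nE\|Y-aZ'\|^2\le(1-a)^2\Gamma+1+a^2\sigma^2-2a\sigma\rho\beta=\frac{1-2\rho^2}{1-\mu}=:d .$$
Take $r(\cdot|z)=\mathcal N(az,d)$ in (7). This gives
$$\tfrac1nI(A;L|Z,F)\le C(\infty)+\tfrac12\log\frac{1-2\rho^2}{1-\rho^2}\le C(\infty)+\tfrac12\log(1-\rho^2). \qquad ∎$$

Inequality (6) reads
$$h(Y|A,J)\ge\tfrac n2\log2\pi e-H(\Phi,L|A). \tag{12}$$
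By (5) and Lemma 3, we may take $\beta=e^{-R-o(1)}$ in Lemma 4. Thus
$$C(R)\le C(\infty)+\tfrac12\log(1-q\mu e^{-2R}).$$
This completes the proof of Theorem 3, and gives $\liminf\Lambda\ge q$. ∎

### 6.4 Converse for a Single Message

**Lemma 5.** *Suppose the receiver sends nothing, and its finite-valued output $L$ satisfies $H(L|A)\le nR$. Put $v=e^{-2R}$. Then, for small $v$,*
$$\varepsilon:=C(\infty)-\tfrac1nI(A;L|Z,F)\ge\frac{\mu v}2\big(1-O(v^{1/16})\big),$$
*with constants depending only on $\Gamma$ and $\eta$.*

*Proof.* We may assume $\varepsilon\le v$. Set
$$u=v^{-7/8},\qquad\tau_0=v^{1/4},\qquad\alpha=v^{1/8},$$
and take $v$ small enough that $\tau_0<\min(1,\eta)$. Both $T$ and $F$ are functions of $A$.

*Step 1: a coarse view of $Y$ removes little entropy.* Let $\tilde Y=Y+N/\sqrt u$, with $N$ a fresh standard Gaussian vector. Put $\iota=\frac1nI(Y;\tilde Y|A,J)$.

Lemma 3, applied to $\tilde Y$ given $(A,J)$, yields $G$ with $E\langle\tilde Y,G\rangle\ge ne^\iota/\sqrt u$. Since $E\langle N,G\rangle\le n$, we get $E\langle Y,G\rangle\ge n\iota/\sqrt u$. Lemma 4 then gives $\varepsilon\ge q\mu\iota^2/(2u)$. Hence $\iota=O(v^{1/16})$.

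*Step 2: the posterior covariance of $T$ is nearly isotropic.* Let $\Sigma_s$ be the conditional covariance of $T$ given $F$ and an observation of $T$ in Gaussian noise of variance $1/s$. Put
$$M(s)=\tfrac1nE\operatorname{tr}\Sigma_s,\qquad M_G(s)=\frac\Gamma{1+s\Gamma},\qquad D=M_G-M .$$
Linear estimation shows that $D\ge0$. By the I-MMSE formula [19],
$$\delta:=C(\infty)-\tfrac1nI(T;Y|Z,F)=\tfrac12\int_\eta^{1+\eta}D(s)\,ds .$$
Since $L$ is generated from $(Y,F)$,
$$\varepsilon=\delta+\tfrac1nI(T;Y|Z,J)\ge\delta+\tfrac1nI(T;Y|Z,J,\tilde Y). \tag{13}$$

The identity $M'=-\frac1nE\operatorname{tr}\Sigma_s^2$ [20] gives
$$x(s):=\tfrac1nE\operatorname{tr}\big(\Sigma_s-M_G(s)I\big)^2=D'(s)+2M_G(s)D(s).$$
Multiply by $1+\eta-s$ and integrate over $[1+\eta-\tau_0,\,1+\eta]$, where $M_G\le1$. Integration by parts bounds the result by $3\int D\le6\delta$.

So some $s=1+\eta-\tau$ with $0<\tau\le\tau_0$ satisfies
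$$x(s)\le12\delta/\tau_0^2\le12\sqrt v .$$
Fix this $s$ and put $\bar\mu=M_G(s)$, which lies in $[\mu,1]$.

*Step 3: weakening the eavesdropper slightly.* Replace $Z$ by an equivalent pair $(Z_1,Z_2)$ of observations of $T$, with independent noises of variances $1/(\eta-\tau)$ and $1/\tau$. Let $B=(Z_1,J,\tilde Y)$. The estimator $\bar\mu(\tilde Y+(\eta-\tau)Z_1)$ shows that
$$\tfrac1nE\|T-E[T|B]\|^2\le\bar\mu+1/u. \tag{14}$$
Hence $I(T;Z_2|B)\le\frac n2\log(1+\tau\bar\mu+\tau/u)$. On the other hand,
$$I(T;Z_2|Y,B)=I(T;Z_2|Y,Z_1,F)=\tfrac n2\int_s^{1+\eta}M\ge\tfrac n2\log(1+\tau\bar\mu)-n\delta .$$
Now insert the identity
$$I(T;Y|Z_2,B)=I(T;Y|B)+I(T;Z_2|Y,B)-I(T;Z_2|B)$$
into (13). The terms in $\delta$ cancel, leaving
$$\varepsilon\ge\tfrac1nI(T;Y|B)-\frac\tau{2u}\ge\tfrac1nI(T;Y|B)-v^{9/8}. \tag{15}$$

*Step 4: the remaining entropy of $Y$ carries information about $T$.* Let
$$\hat T=E[T|Y,B]=E[T|Y,Z_1,F].$$
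As a function of $Y$, this is the gradient of a smooth convex log-partition function. Its Jacobian is $\Sigma=\operatorname{Cov}(T|Y,Z_1,F)$, which has the law of $\Sigma_s$.

So $\xi=\hat T+\alpha Y$ is an injective smooth function of $Y$ given $B$, and
$$h(\xi|B)=h(Y|B)+E\log\det(\Sigma+\alpha I).$$
By (12) and Step 1,
$$h(Y|B)\ge h(Y|A,J,\tilde Y)\ge\tfrac n2\log(2\pi ev)-n\iota .$$
For $\lambda\ge0$ we have $\log(\lambda+\alpha)\ge\log\bar\mu-|\lambda-\bar\mu|/\alpha$. By Step 2,
$$\tfrac1nE\log\det(\Sigma+\alpha I)\ge\log\bar\mu-\sqrt{x(s)}/\alpha\ge\log\bar\mu-O(v^{1/8}).$$

Lemma 3 now yields $G$, generated from $(Y,B)$ and independent of $B$, with
$$E\langle\xi,G\rangle\ge n\bar\mu\sqrt v\,\big(1-O(v^{1/16})\big).$$
Since $\tilde Y$ is part of $B$, we have $E\langle Y,G\rangle=E\langle Y-\tilde Y,G\rangle\le n/\sqrt u$. Also $\alpha/\sqrt u=v^{9/16}$. Therefore
$$E\langle T-E[T|B],G\rangle=E\langle\hat T,G\rangle=E\langle\xi,G\rangle-\alpha E\langle Y,G\rangle\ge n\bar\mu\sqrt v\,\big(1-O(v^{1/16})\big).$$

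Estimate $G$ linearly from $T-E[T|B]$. The Gaussian maximum-entropy bound and (14) give
$$\tfrac1nI(T;Y|B)\ge\tfrac1nI(T,B;G)\ge\frac{\bar\mu^2v\,(1-O(v^{1/16}))}{2(\bar\mu+1/u)} .$$
Together with (15) and $\bar\mu\ge\mu$, this proves the lemma. ∎

Consider now a single-message protocol, and let $\Psi$ be the sender's messages. Let the receiver stay silent and declare $(\Phi,L)$ as its output. We have
$$I(A;L|Z,\Psi,\Phi)\le I(A;\Phi,L|Z,\Psi).$$
So (5) and Lemma 5 give $\liminf\Lambda_1\ge1$. Since $C_1\ge C_G$, Theorem 4 follows. ∎

### 6.5 Proof of Corollary 1

We have $C_{\rm rel}(\infty)=\frac12\log(1+\eta\Gamma)+C(\infty)$. Put $\varepsilon=C_{\rm rel}(\infty)-C_{\rm rel}(R_0)$. Expanding the compress-forward rate [13, (32)] bounds $\limsup e^{2R_0}\varepsilon$ by the claimed constant. In particular, $\varepsilon\to0$.

For the converse, take capacity-achieving codes, with message $A$ and relay output $L$. Fano's inequality and $I(A;Z)\le\frac n2\log(1+\eta\Gamma)$ give
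$$I(A;L|Z)\ge n(C(\infty)-\varepsilon)-o(n).$$
Hence
$$H(L|A)=H(L|Z)-I(A;L|Z)\le n(R_0-C(\infty)+\varepsilon)+o(n).$$
Lemma 5 then gives
$$\liminf e^{2R_0}\varepsilon\ge\frac\mu2e^{2C(\infty)}=\frac{\Gamma}{2(1+\eta\Gamma)}. \qquad ∎$$
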